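# A Short Convergence Proof for a Successive Quadratic Programming Algorithm for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Taji and Fukushima proposed a successive quadratic programming algorithm for variational inequality problems with smooth convex constraints satisfying Slater's condition. They proved that it converges when the mapping has a continuous positive definite Jacobian, the iterates are bounded, and the penalty parameter bounds the multipliers of the subproblems. We give a short and elementary proof of this theorem. By completing a square, we majorize their merit function by an explicit smooth function that agrees with it at the current point. The proof then needs neither derivatives of the merit function nor the theory of point-to-set mappings. The same majorant yields their results on the merit function itself. We also show that, if the problem has a solution and the starting point is feasible, the boundedness assumption can be dropped and the penalty parameter can be fixed in advance.

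## 1 Introduction

Given a closed convex set $S\subset R^n$ and a mapping $F:R^n\to R^n$, the variational inequality problem asks for a point $x^*\in S$ with

$$\langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in S. \tag{1}$$

We consider sets of the form

$$S=\{x\in R^n\mid c_i(x)\le 0,\ i=1,\dots,m\}, \tag{2}$$

where the functions $c_i$ are smooth and convex.

One approach to (1) is to minimize a merit function, such as the gap function of Auslender [1] or the regularized gap function of Fukushima [8]. Evaluating either function requires an optimization over $S$. Taji and Fukushima [14] reduced this to a quadratic program by linearizing the constraints. Their algorithm moves along the solution of that program, with an exact line search on the sum of the resulting merit function $f$ and an $\ell_1$ penalty. Their main theorem [14, Theorem 3.2] states its global convergence. The function $f$ is also treated by Facchinei and Pang [7, Chapter 10], and Bigi and Passacantando [2, 3] extended the approach to equilibrium problems.

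The proof in [14] regards $f$ as the optimal value of a problem with a moving feasible set. It relies on Hogan's theorems on point-to-set mappings [11] and on derivatives of optimal values [10], two lemmas of Han [9], a description of the tangent cone to $S$, and Zangwill's convergence theorem [15]. As far as we know, the later treatments also go through a formula or an estimate for a directional derivative of the optimal value.

In this paper, we avoid differentiating $f$. We fix a multiplier of the quadratic program at the current point and use the dual objective as an upper bound for $f$. One algebraic identity gives both this bound and a bound on the multipliers, and descent follows from a first-order expansion. The complete convergence proof consists of Lemmas 2.1–2.3 and Theorems 3.1 and 3.2. The only result it takes from optimization theory is the Karush-Kuhn-Tucker (KKT) characterization of the solution of a convex quadratic program.

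The ingredients have earlier sources. The upper bound is quadratic programming duality [6], the treatment of the penalty term adapts that of Han [9], and bounding multipliers by means of a Slater point is classical. The closest earlier work is the linearization method of Pshenichnyi and Kalzhanov [12]. As we recall it (we have not been able to recheck the text), its line search is performed on a penalized dual objective of this kind with the multiplier held fixed, and we claim no priority for that function or its descent property. A related primal-dual merit function appears in Diao, Dai and Zhang [5]. Our contribution is to use the dual objective as a majorant in the analysis of the unmodified algorithm of [14], where it replaces the sensitivity theory.

## 2 A Dual Form of the Merit Function

Throughout the paper we make the assumptions of [14]. The mapping $F$ is continuously differentiable, the functions $c_i$ are convex and twice continuously differentiable, and Slater's condition holds: for some $\hat x\in R^n$ and $\sigma>0$,

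$$c_i(\hat x)\le-\sigma,\quad i=1,\dots,m. \tag{3}$$

The Jacobian $F'(x)$ need not be symmetric. We call it positive definite if $\langle v,F'(x)v\rangle>0$ for all $v\ne0$. We fix a symmetric positive definite matrix $G$ and write $\|v\|_G^2=\langle v,Gv\rangle$ and $\|v\|_*^2=\langle v,G^{-1}v\rangle$. Let

$$q(x,d)=\langle F(x),d\rangle+\tfrac12\|d\|_G^2,\qquad \ell_i(x,d)=c_i(x)+\langle\nabla c_i(x),d\rangle,$$

$$L(x,\lambda)=F(x)+\sum_i\lambda_i\nabla c_i(x).$$

By convexity,

$$\ell_i(x,y-x)\le c_i(y)\quad\text{for all } x,y\in R^n. \tag{4}$$

Hence $\hat x-x$ is feasible for the strictly convex quadratic program

$$\mathrm{QP}(x):\qquad \text{minimize}_d\ \ q(x,d)\quad\text{subject to}\quad \ell_i(x,d)\le0,\ \ i=1,\dots,m.$$

Let $d(x)$ be its unique solution. The merit function of [14] is

$$f(x)=-q(x,d(x)).$$

The KKT theorem for linear constraints says that $d=d(x)$ if and only if some $\lambda\in R^m$ satisfies

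$$Gd=-L(x,\lambda),\qquad \lambda_i\ge0,\quad \ell_i(x,d)\le0,\quad \lambda_i\ell_i(x,d)=0,\quad i=1,\dots,m. \tag{5}$$

We denote the nonempty set of these multipliers by $\Lambda(x)$.

**Lemma 2.1** *If $d(x)=0$, then $x$ solves (1).*

**Proof.** Take $\lambda\in\Lambda(x)$. With $d=0$, (5) gives $x\in S$, $L(x,\lambda)=0$ and $\lambda_ic_i(x)=0$. So, by (4), every $y\in R^n$ satisfies

$$\langle F(x),y-x\rangle=-\sum_i\lambda_i\ell_i(x,y-x)\ge-\sum_i\lambda_ic_i(y). \tag{6}$$

The right-hand side is nonnegative for $y\in S$. □

The next lemma is the basis of the paper. Define

$$\psi(x,\lambda)=\tfrac12\|L(x,\lambda)\|_*^2-\sum_i\lambda_ic_i(x),\qquad \beta(x)=\frac1{2\sigma}\|F(x)+G(\hat x-x)\|_*^2 .$$

**Lemma 2.2** *For every $x\in R^n$:*

(a) *$f(x)\le\psi(x,\lambda)$ for all $\lambda\ge0$, with equality if $\lambda\in\Lambda(x)$;*

(b) *$\|\lambda\|_1\le\beta(x)$ for all $\lambda\in\Lambda(x)$.*

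**Proof.** Expanding the square shows that, for all $d$ and $\lambda$,

$$\psi(x,\lambda)+q(x,d)=\tfrac12\|L(x,\lambda)+Gd\|_*^2-\sum_i\lambda_i\ell_i(x,d). \tag{7}$$

For $d=d(x)$, the left-hand side is $\psi(x,\lambda)-f(x)$. The right-hand side is nonnegative if $\lambda\ge0$, and it vanishes by (5) if $\lambda\in\Lambda(x)$. This proves (a).

Now let $\lambda\in\Lambda(x)$ and $d=\hat x-x$, so that $\ell_i(x,d)\le-\sigma$ by (3) and (4). Using (7), then (a), and then (7) with zero multiplier, we obtain

$$\sigma\|\lambda\|_1\le\psi(x,\lambda)+q(x,d)\le\psi(x,0)+q(x,d)=\sigma\beta(x).\qquad\square$$

**Lemma 2.3** *If $x^j\to x$ and $\lambda^j\in\Lambda(x^j)$, then a subsequence of $\{\lambda^j\}$ converges to an element of $\Lambda(x)$. Moreover, $d(\cdot)$ and $f$ are continuous.*

**Proof.** By Lemma 2.2(b), $\lambda^j\to\lambda$ along a subsequence. Along it, $d(x^j)=-G^{-1}L(x^j,\lambda^j)$ converges as well, and (5) passes to the limit. Hence the limit is $d(x)$, and $\lambda\in\Lambda(x)$. As this applies to every sequence tending to $x$, the mapping $d(\cdot)$ is continuous, and so is $f$. □

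These three lemmas use only the continuity of $F$ and $\nabla c_i$. Since $\psi(\cdot,\lambda)$ is explicit, it can be differentiated by the chain rule. For $\lambda\in\Lambda(x)$ and $d=d(x)$, put $J_\lambda=F'(x)+\sum_i\lambda_i\nabla^2c_i(x)$. The first equation in (5) and the convexity of the $c_i$ give

$$\nabla_x\big(\tfrac12\|L(x,\lambda)\|_*^2\big)=-J_\lambda^Td,\qquad \langle d,J_\lambda d\rangle\ge\langle d,F'(x)d\rangle. \tag{8}$$

The rest of this section is not needed for the convergence theorem. It shows that the other results of [14] on $f$ (Theorems 2.2, 2.7 and 2.10 there) also follow quickly from Lemma 2.2.

**Theorem 2.4** *We have $f\ge0$ on $S$. A point $x$ solves (1) if and only if $x\in S$ and $f(x)=0$, and then $d(x)=0$. In particular, if (1) is solvable, its solutions are exactly the minimizers of $f$ on $S$.*

**Proof.** For $x\in S$ and $\lambda\in\Lambda(x)$, we have $f(x)=\psi(x,\lambda)\ge\frac12\|L(x,\lambda)\|_*^2=\frac12\|d(x)\|_G^2$. Thus $f(x)\ge0$, and $f(x)=0$ implies (1) by Lemma 2.1.

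Conversely, a solution $x$ minimizes the linear function $\langle F(x),\cdot\rangle$ on $S$. By the KKT theorem for convex programs under Slater's condition [13, Section 28], there is $\lambda\ge0$ with $L(x,\lambda)=0$ and $\lambda_ic_i(x)=0$ for all $i$. This is (5) with $d=0$, so $d(x)=0$ and $f(x)=0$. □

Solvability cannot be omitted from the last assertion. If $S=R$ and $F\equiv1$, then $f$ is constant and (1) has no solution.

**Theorem 2.5** *For all $x,v\in R^n$, the one-sided directional derivative $f'(x;v)$ exists, and*

$$f'(x;v)=\min_{\lambda\in\Lambda(x)}\langle\nabla_x\psi(x,\lambda),v\rangle=\min_{\lambda\in\Lambda(x)}\big\langle F(x)+(G-J_\lambda^T)d(x),\,v\big\rangle .$$

**Proof.** We follow the argument of Danskin [4]. Let $\Delta(t)=(f(x+tv)-f(x))/t$. Lemma 2.2(a) gives $\limsup_{t\downarrow0}\Delta(t)\le\langle\nabla_x\psi(x,\lambda),v\rangle$ for every $\lambda\in\Lambda(x)$.

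Choose $t_j\downarrow0$ with $\Delta(t_j)\to\liminf_{t\downarrow0}\Delta(t)$, and choose $\lambda^j\in\Lambda(x+t_jv)$. By Lemma 2.3 we may assume that $\lambda^j\to\bar\lambda\in\Lambda(x)$. Lemma 2.2(a) and the mean value theorem give

$$\Delta(t_j)\ge\frac{\psi(x+t_jv,\lambda^j)-\psi(x,\lambda^j)}{t_j}\longrightarrow\langle\nabla_x\psi(x,\bar\lambda),v\rangle .$$

This proves the first equality. The second follows from (8) and $-\sum_i\lambda_i\nabla c_i(x)=F(x)+Gd(x)$. □

**Theorem 2.6** *Let $x\in S$, and let $F'(x)$ be positive definite. If $f'(x;y-x)\ge0$ for all $y\in S$, then $x$ solves (1).*

**Proof.** Let $d=d(x)$ and $\lambda\in\Lambda(x)$. For $0<\varepsilon<1$, the vector $v=(1-\varepsilon)d+\varepsilon(\hat x-x)$ satisfies $\ell_i(x,v)\le-\varepsilon\sigma$. Hence $c_i(x+tv)=(1-t)c_i(x)+t\ell_i(x,v)+o(t)<0$ for small $t>0$, so $x+tv\in S$. It follows that $0\le f'(x;v)\le\langle\nabla_x\psi(x,\lambda),v\rangle$. Letting $\varepsilon\to0$ and using (5) and (8), we get

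$$0\le\langle\nabla_x\psi(x,\lambda),d\rangle=-\langle d,J_\lambda d\rangle+\sum_i\lambda_ic_i(x)\le-\langle d,F'(x)d\rangle .$$

Thus $d=0$, and Lemma 2.1 applies. □

## 3 Convergence of the Successive Quadratic Programming Algorithm

For $r>0$, the line search of [14] uses the penalty function

$$\theta_r(x)=f(x)+r\sum_i\max(0,c_i(x)),$$

which is continuous by Lemma 2.3. We begin with its descent property.

**Theorem 3.1** *Let $d=d(x)$, and suppose that $\|\lambda\|_\infty\le r$ for some $\lambda\in\Lambda(x)$. Then, as $t\downarrow0$,*

$$\theta_r(x+td)\le\theta_r(x)-t\langle d,F'(x)d\rangle+o(t).$$

**Proof.** Put $\rho_i(s)=r\max(0,s)-\lambda_is$. This function is Lipschitz and positively homogeneous, and it is nonnegative because $0\le\lambda_i\le r$. By Lemma 2.2(a),

$$\theta_r(x+td)\le\tfrac12\|L(x+td,\lambda)\|_*^2+\sum_i\rho_i(c_i(x+td)),$$

with equality at $t=0$. By (8), the first term has derivative at most $-\langle d,F'(x)d\rangle$ at $t=0$. For the other terms, write

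$$c_i(x+td)=(1-t)c_i(x)+t\ell_i(x,d)+o(t).$$

By (5), either $\ell_i(x,d)=0$, or else $\ell_i(x,d)<0$ and $\lambda_i=0$, in which case $\rho_i$ is nondecreasing. In both cases,

$$\rho_i(c_i(x+td))\le(1-t)\rho_i(c_i(x))+o(t)\le\rho_i(c_i(x))+o(t).$$

Adding these estimates proves the assertion. □

**Algorithm** (Taji and Fukushima [14])

**Step 0** Fix $x^0\in R^n$, $r>0$ and $G$, and set $k:=0$.

**Step 1** Solve $\mathrm{QP}(x^k)$ to obtain $d^k:=d(x^k)$.

**Step 2** Let $t_k$ be any minimizer of $\theta_r(x^k+td^k)$ over $0\le t\le1$. Set $x^{k+1}:=x^k+t_kd^k$, increase $k$ by one, and return to Step 1.

We now prove the main theorem.

**Theorem 3.2** *Let $F'(x)$ be positive definite for all $x\in R^n$, and let the sequence $\{x^k\}$ generated by the algorithm be bounded. Suppose that $r$ is large enough that each $\Lambda(x^k)$ contains some $\lambda^k$ with $\|\lambda^k\|_\infty\le r$. This holds whenever $r$ is at least the finite number $\sup_k\beta(x^k)$. Then (1) has a unique solution, and $\{x^k\}$ converges to it.*

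**Proof.** The statement about $\beta$ follows from Lemma 2.2(b) and the continuity of $\beta$.

Let $\bar x$ be the limit of a subsequence of $\{x^k\}$, and put $\bar d=d(\bar x)$. By Lemma 2.3, some $\bar\lambda\in\Lambda(\bar x)$ satisfies $\|\bar\lambda\|_\infty\le r$. The values $\theta_r(x^k)$ are nonincreasing, so they decrease to $\theta_r(\bar x)$. Hence, for every $k$ and every $t\in[0,1]$,

$$\theta_r(\bar x)\le\theta_r(x^{k+1})\le\theta_r(x^k+td^k).$$

Passing to the limit along the subsequence and applying Theorem 3.1, we obtain

$$\theta_r(\bar x)\le\theta_r(\bar x+t\bar d)\le\theta_r(\bar x)-t\langle\bar d,F'(\bar x)\bar d\rangle+o(t).$$

Therefore $\bar d=0$, and $\bar x$ solves (1) by Lemma 2.1.

Integrating $F'$ along a segment gives $\langle F(y)-F(x),y-x\rangle>0$ for $x\ne y$, whereas two solutions $x,y$ of (1) satisfy $\langle F(y)-F(x),y-x\rangle\le0$. So the solution is unique. The bounded sequence $\{x^k\}$ thus has a single accumulation point and converges to it. □

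**Remark 3.3** Theorem 3.2 is [14, Theorem 3.2]. There $r$ is required to be sufficiently large, and the proof specifies this as $r\ge\bar r$, where $\bar r$ bounds $\|\lambda\|_\infty$ for all $\lambda\in\Lambda(x^k)$ and all $k$. That condition implies ours.

In both versions, the condition on $r$ refers to the generated sequence, which itself depends on $r$. The following supplement removes this dependence, together with the boundedness assumption, for a solvable problem and a feasible starting point. Its proof adapts the usual distance estimate for projection methods.

**Theorem 3.4** *Let $F'(x)$ be positive definite for all $x\in R^n$, let (1) have a solution $x^*$, and let $x^0\in S$. Then there is a number $r_0$, depending only on the problem, $G$ and $x^0$, such that $x^k\to x^*$ whenever $r\ge r_0$.*

**Proof.** Put $\mu(x)=\langle F(x)-F(x^*),x-x^*\rangle$, which is positive for $x\ne x^*$. By monotonicity, $\mu(x^*+su)\ge s\mu(x^*+u)$ for unit vectors $u$ and $s\ge1$. Hence $\mu(x)\to\infty$ as $\|x\|_G\to\infty$. Choose $\delta\ge\|x^0-x^*\|_G$ such that $\mu(x)\ge f(x^0)$ whenever $\|x-x^*\|_G\ge\delta$. Recalling that $f(x^0)\ge0$, define

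$$B=\{x\mid\|x-x^*\|_G^2\le\delta^2+2f(x^0)\},\qquad r_0=\max_{x\in B}\beta(x).$$

Let $r\ge r_0$. Since $d(x^*)=0$ by Theorem 2.4, and $x^*\in B$, inequality (6) and Lemma 2.2(b) give

$$\langle F(x^*),x-x^*\rangle\ge-r\sum_i\max(0,c_i(x))\quad\text{for all } x\in R^n.$$

The vector $x^*-x$ is feasible for $\mathrm{QP}(x)$, so $d=d(x)$ satisfies $\langle F(x)+Gd,\,x^*-x-d\rangle\ge0$. Rearranging and using the preceding inequality, we have

$$\langle Gd,x-x^*\rangle+\tfrac12\|d\|_G^2\le f(x)-\langle F(x),x-x^*\rangle\le\theta_r(x)-\mu(x).$$

Since $t_k^2\le t_k$ and $\theta_r(x^k)\le\theta_r(x^0)=f(x^0)$, it follows that

$$\|x^{k+1}-x^*\|_G^2\le\|x^k-x^*\|_G^2+2t_k\big(f(x^0)-\mu(x^k)\big).$$

If $\|x^k-x^*\|_G\ge\delta$, the distance to $x^*$ does not increase. Otherwise $x^{k+1}\in B$. By induction all iterates lie in $B$, and Theorem 3.2 applies. □
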